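# Outlier-Robust Phase Retrieval Without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonconvex learning problems, phase retrieval among them, have no spurious local minima on Gaussian data. We ask whether this property can survive when an adversary replaces a constant fraction of the samples, including their sampling vectors. Existing robust algorithms avoid the question by filtering the data or the gradients.

The answer depends on the parameterization. If the only variable is a unit vector estimating the signal, then for *every* rotation-invariant $C^1$ loss, an $O(1/\sqrt d)$ fraction of outliers creates a spurious local minimum. With two more neurons and a scale parameter, an explicit loss tolerates a constant fraction: from $O(d)$ samples, every local minimum of the corrupted empirical risk recovers the signal exactly.

The construction is generic. For a broad class of losses, it transfers landscape theorems from clean data to corrupted data, with errors independent of the dimension. The two neurons form one complex neuron, and the proof rests on the fact that the logarithm is harmonic in the plane.

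## 1 Introduction

Detectors in crystallography, microscopy and astronomy record the intensity of a wave and lose its phase. Phase retrieval reconstructs a signal from such data. We use the standard real Gaussian model.

**Definition 1.1** (Phase Retrieval). The signal is a unit vector $x\in\mathbb R^d$, where $d\ge2$. The clean samples are $(a_i^\circ,y_i^\circ)_{i=1}^n$, with independent $a_i^\circ\sim\mathcal N(0,I)$ and $y_i^\circ=\langle a_i^\circ,x\rangle^2$. The error of an estimate $z$ is $\operatorname{dist}(z,x)=\min\{\|z-x\|,\|z+x\|\}$.

Least squares for this problem is nonconvex, but with enough samples all of its local minima are global [18]. Landscape theorems of this kind explain why generic local search succeeds on nonconvex problems. We study them under strong contamination.

**Definition 1.2** ($\epsilon$-Corruption). An adversary who knows the signal and all clean samples picks $B\subseteq[n]$ with $|B|\le\epsilon n$ and replaces the samples in $B$ arbitrarily. We write $(a_i,y_i)$ for the observed samples and $G=[n]\setminus B$.

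The paper [1] asked what becomes of landscape results under such corruption, and gave a nearly-linear time algorithm for corrupted phase retrieval. That algorithm and its successors [2, 6, 7] work around the corrupted landscape: they compute a robust starting point and then correct every gradient. The question about the landscape itself remained open.

**Problem 1.3** (Outlier-Robust Landscape). Find a loss $\ell(\vartheta;a,y)$, whose parameter $\vartheta$ contains an estimate $z$, such that for every $\epsilon$-corruption, every local minimum of $\frac1n\sum_i\ell(\vartheta;a_i,y_i)$ has $z=\pm x$.

The objective must be the average of a fixed loss over the samples. Otherwise one could minimize the distance to the output of any robust algorithm.

> *Is there a loss with $O(d)$ parameters whose empirical risk has no spurious local minima when a constant fraction of the data is adversarial?*

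### 1.1 Our Results and Contributions

We construct such a loss.

**Theorem 1.4** (Main, Informal). *There are absolute constants $\epsilon_0,C>0$ and an explicit loss with at most $3d+1$ real parameters such that the following holds with high probability when $n\ge Cd$. For every signal $x$ and every $\epsilon_0$-corruption, every local minimum of the empirical risk has $z=\pm x$.*

The formal statement, Theorem 3.1, also covers approximate local minima, with tolerances independent of $d$. Local search therefore recovers $x$ with no spectral initialization and no robust subroutine (Corollary 5.1). The sample size does not depend on the target precision, which removes a factor that [1] asked about. Our running time is polynomial rather than nearly linear, and we do not optimize $\epsilon_0$.

Theorem 1.4 comes from a general transformation of losses, which we call *gating*.

**Theorem 1.5** (General Losses, Informal). *Consider a bounded loss that applies a linear layer of any width to $a$, followed by a map with bounded first and second derivatives. Take $n\ge d/\epsilon^2$ samples with Gaussian covariates and arbitrary labels, and $\epsilon$-corrupt them. Every local minimum of the gated empirical risk gives an $\big(O(\epsilon\sqrt{\log(1/\epsilon)}),\,O(\epsilon\log(1/\epsilon))\big)$-approximate second-order stationary point of the clean empirical risk.*

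Theorem 3.2 is a deterministic version that does not assume Gaussian data. For noiseless least squares with a benign clean landscape, Theorem 3.3 gives more. Every local minimum fits all clean samples exactly, including those that the adversary removed.

The extra variables are necessary. No choice of invariant loss on the original sphere suffices.

**Theorem 1.6** (Real Versus Complex Variables, Informal). *Let $n\ge Cd$. For every rotation-invariant $C^1$ loss on the real unit sphere, some $\epsilon$-corruption creates a local minimum with $|\langle z,x\rangle|\le C/(\epsilon\sqrt d)$. The threshold $\epsilon\asymp d^{-1/2}$ is tight. On the complex unit sphere, there is a loss whose local minima all have constant correlation with $x$ for constant $\epsilon$.*

### 1.2 Our Approach and Techniques

**Step 1: Gating.** We add a variable $\zeta\in\mathbb C^d$ and switch off the loss of sample $i$ when $s_i=\langle a_i,\zeta\rangle$ is large. We also add a penalty that behaves like
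$$\lambda\|\zeta\|^2-\frac1n\sum_i\log(1+|s_i|^2),$$
with $\lambda$ slightly above $1$. The logarithm has two useful properties.

- It grows slowly. Each outlier contributes $O(1/n)$ to the derivative in the direction of $\zeta$. First-order stationarity then keeps $\zeta$ short, so almost every clean sample stays on.
- It is subharmonic. When we add the second derivatives along $v$ and $\mathrm iv$, all samples contribute with the same sign. Second-order stationarity then bounds the second moment of the samples that stay on by about $\lambda I$.

The clean samples already account for nearly $I$. So the outliers that stay on have small second moment in every direction, and they barely change the landscape.

The real line has no such function, because a convex function of logarithmic growth is constant. The slowest available growth is linear, and a sampling vector has length about $\sqrt d$. This is the intuition behind the threshold in Theorem 1.6.

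**Step 2: Exact Recovery.** Outliers bias a smooth loss, and a nonsmooth loss can have spurious minima at its kinks. We let a variable $\sigma$ set the amount of smoothing. Stationarity in $\sigma$ bounds the influence of each outlier in terms of the current clean residual. The outliers then cause only a small *relative* error in the gradient, which cannot cancel it unless that residual is zero.

### 1.3 Related and Prior Works

**Phase Retrieval.** Benign landscapes for clean data appear in [18], and with $O(d)$ samples in [12]. Corrupted sampling vectors are treated by two-stage algorithms in [1, 2, 6], and in [7] for other single-index models. These works use convergence near the signal and do not establish a global landscape on corrupted data. Our second-order argument adapts an observation of [1]: an adversary who can only add positive semidefinite terms cannot hide a large eigenvalue. Wang, Díaz and Jiang [21] show that the usual nonsmooth robust objective can have spurious minima at arbitrarily large sample sizes.

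**Nonconvex Optimization.** Mei, Bai and Montanari [14] transfer landscapes from population risk to uncorrupted empirical risk. Li et al. [11] find approximate second-order stationary points of the population risk under corruption by robustly estimating full Hessians. They allow more general losses than we do, and use $\widetilde O(D^2/\epsilon)$ samples for $D$ parameters. Auxiliary neurons were used to remove bad minima of classifiers in [13], without corruption. Averaging second-order conditions over auxiliary directions is familiar from low-rank semidefinite programming [15]. A related use of maximizers of $\sum_i\log|\langle a_i,\zeta\rangle|$ over complex vectors appears in work on the plank problem [16].

**High-Dimensional Robust Statistics.** Stability conditions and spectral reweighting are standard [8]. The idea that reweighting the covariates alone protects a later optimization is used in [17] for regression and in [5] for semi-random matrix completion. Our penalty resembles a rank-two factorization of a smoothed dual of the packing program in [3]. What is new is that rank two suffices, and that every local minimum yields good weights.

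The works [4, 22] show that stationary points of a spectral-norm objective over $n$ sample weights solve robust mean estimation. That objective is not an empirical risk. Hoang [9] shows that an $O(1/\sqrt d)$ fraction of outliers defeats clipped and geometric-median gradients in linear and logistic regression. Our lower bound covers every invariant $C^1$ loss on the sphere and produces true local minima. Joint minimization over a scale goes back to Huber [10], and we use a smooth form like that of [19].

### 1.4 Roadmap

Section 2 fixes notation. Section 3 defines the objectives and states the formal results. Section 4 analyzes the gate, and Section 5 proves exact recovery. Section 6 lists open problems. Appendix A contains the probabilistic estimates, and Appendix B proves Theorem 1.6.

## 2 Preliminary and Background

**Notation.** Norms are Euclidean or operator norms, and $c,C$ denote positive absolute constants. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ when differentiating. For real $a$ and complex $\zeta$, we write $\langle a,\zeta\rangle=a^\top\zeta$.

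The parameter space $\Theta$ is a complete Riemannian manifold, such as $\mathbb R^D$ or a sphere. For a unit tangent vector $v$, the symbols $\partial_v$ and $\partial_v^2$ denote derivatives along the geodesic in direction $v$. Gradients and Hessians are Riemannian. A point is a *$(\delta_1,\delta_2)$-SOSP* (second-order stationary point) of $F$ if $\|\nabla F\|\le\delta_1$ and $\nabla^2F\succeq-\delta_2I$ there.

**Concentration.** We use two standard facts [20]. The first is Bernstein's inequality: an average of $n$ independent variables with sub-exponential norm $O(1)$ deviates from its mean by more than $t$ with probability at most $2e^{-cn\min(t^2,t)}$. The second is that the unit sphere has a subset $N$ of size at most $9^d$ with $\|A\|\le2\max_{v\in N}|v^\top Av|$ for all symmetric $A$.

**Stability.** Our general theorems assume only the following about the clean covariates.

**Definition 2.1.** Let $0<\epsilon\le\gamma\le1$. The vectors $a_i^\circ$ are *$(\epsilon,\gamma)$-stable* if
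$$\Big\|\frac1n\sum_ia_i^\circ a_i^{\circ\top}-I\Big\|\le\gamma\qquad\text{and}\qquad\frac1n\sum_ip_ia_i^\circ a_i^{\circ\top}\preceq\gamma I$$
for all $p\in[0,1]^n$ with mean at most $\epsilon$.

If $p\in[0,1]^n$ has mean at most $k\epsilon$ with $k\ge1$, applying the definition to $p/k$ gives the bound $k\gamma I$. Any vectors with empirical second moment at most $I$ are $(\epsilon,1)$-stable.

**Lemma 2.2.** *Let $\sqrt{d/n}\le t\le1$ and suppose $\gamma=C(\epsilon\log(e/\epsilon)+t)\le1$. Then $n$ independent standard Gaussian vectors are $(\epsilon,\gamma)$-stable with probability at least $1-4e^{-nt^2}$.*

This is standard, and Appendix A includes a proof.

**Tame Functions.** The following condition describes the losses we can handle.

**Definition 2.3.** A function $f(\theta;a,y)$ that is $C^2$ in $\theta$ is *tame* if the following holds. For every $\theta$ and unit tangent vector $v$, there is $P\succeq0$ with $\operatorname{tr}P\le1$ such that, for all $(a,y)$,
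$$(\partial_vf)^2\le H(a)\quad\text{and}\quad|\partial_v^2f|\le H(a),\qquad\text{where }H(a)=1+a^\top Pa.$$

For example, let $\theta=(W,\omega)$ and $f=g(W^\top a,\omega,y)$. Suppose the gradient and Hessian of $g$ in its first two arguments have norm at most $1$. Then $f$ is tame: for $v=(V,v')$, take $P=VV^\top$. The width of $W$ and the dimension of $\omega$ are arbitrary.

## 3 Overview

**The gated objective.** Fix a smooth nonincreasing function $w:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$m(q)=\int_0^qw(t)\,dt,\qquad\psi(q)=\int_0^q\frac{m(t)}t\,dt,\qquad u(q)=w(2q).$$
Then $m(q)\le\min(q,2)$ and $u\le w$. Also $\psi(q)=q$ for $q\le1$, and $\psi(q)\le1+2\log q$ for $q\ge1$. Let $\kappa\ge1$ be a constant that bounds both $|u'|$ and $|(qu')'|$.

Suppose $|f(\theta;a_i,y_i)|\le M$ for all $\theta$ and $i$, where $M\ge1$. Set $\lambda=1+20\gamma$ and $K=2\kappa M/\gamma$. For $\zeta\in\mathbb C^d$, write $q_i=|\langle a_i,\zeta\rangle|^2$. The *gated objective* is
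$$F(\theta,\zeta)=\frac1n\sum_{i=1}^n\Big[u(q_i)\,f(\theta;a_i,y_i)+K\big(\lambda\|\zeta\|^2-\psi(q_i)\big)\Big].\tag{1}$$
It tends to infinity as $\|\zeta\|\to\infty$, so it has minima whenever the other variables range over a compact set.

**The objective for exact recovery.** Let $r(\theta;a,y)$ be a tame residual with $|r|\le1$, and let $\Delta\in[0,1]$. Define $F(\theta,\sigma,\zeta)$ by (1), with $M=2$ and
$$f=\sqrt{\sigma^2+r^2}-(1-4\epsilon)\sigma,\qquad\Delta\le\sigma\le\sigma_{\max}:=\frac1{2\sqrt\epsilon}.\tag{2}$$
Here $0\le f\le2$ whenever $\epsilon\le1/4$. A point with $\sigma>0$ is *near-stationary* if $(\theta,\zeta)$ is an $(\epsilon^2,\epsilon^2)$-SOSP of $F(\cdot,\sigma,\cdot)$ and
$$\partial_\sigma F\ge-\epsilon,\qquad\text{and either }\ \partial_\sigma F\le\epsilon\ \text{ or }\ \sigma\le2\Delta.\tag{3}$$

For phase retrieval, we take $\theta=z\in\mathbb S^{d-1}$ and
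$$r(z;a,y)=\tfrac12\big(\cos\langle a,z\rangle-\cos\sqrt{|y|}\big).\tag{4}$$

**Theorem 3.1** (Main). *There are absolute constants $\epsilon_0,\gamma,c,C>0$ with the following property. Define $F$ by (1), (2) and (4), with $\epsilon=\epsilon_0$. If $n\ge Cd$, then with probability at least $1-e^{-cn}$, simultaneously for all unit $x$ and all $\epsilon_0$-corruptions:*

1. *If $\Delta=0$, every local minimum of $F$ has $z=\pm x$.*
2. *If $\Delta>0$, every near-stationary point, and in particular every local minimum, has $\operatorname{dist}(z,x)\le9\Delta$.*

We next state the two general theorems. Both are deterministic and hold for every $\epsilon$-corruption.

**Theorem 3.2** (Transfer of Stationary Points). *Let the clean covariates be $(\epsilon,\gamma)$-stable and let $f$ be tame. If $(\theta,\zeta)$ is an $(\epsilon,\epsilon)$-SOSP of (1), then $\theta$ is an $(11\sqrt{\epsilon\gamma},\,52\gamma)$-SOSP of the clean risk $\frac1n\sum_if(\theta;a_i^\circ,y_i^\circ)$.*

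*If $f$ also satisfies $(\partial_v^2f)^2\le H(a)$ in Definition 2.3, then $52\gamma$ can be replaced by $11\sqrt{\epsilon\gamma}$.*

The second statement applies to losses $\langle\Psi(\theta),a\rangle$ with $\|\partial_v\Psi\|^2+\|\partial_v^2\Psi\|^2\le1$. Examples are suitably scaled tensor decomposition objectives on the sphere, where $a$ is a tensor-valued sample. With $\gamma=1$, it gives error $O(\sqrt\epsilon)$ under a second-moment bound alone.

For a residual $r$, write $r_i^\circ=r(\theta;a_i^\circ,y_i^\circ)$ and define the clean least-squares objective
$$L(\theta)=\frac1{2n}\sum_i(r_i^\circ)^2.$$
For $\mu\in(0,1]$, we call $L$ *$\mu$-benign* if at every $\theta$,
$$\|\nabla L\|^2\ge\mu L\qquad\text{or}\qquad\lambda_{\min}(\nabla^2L)\le-\mu.$$

**Theorem 3.3** (Exact Recovery). *Let the clean covariates be $(\epsilon,\gamma)$-stable, let $r$ be tame with $|r|\le1$, and let $L$ be $\mu$-benign with $\mu\ge400\gamma$. Define $F$ by (1) and (2). Then every local minimum and every near-stationary point of $F$ satisfies $L(\theta)\le\Delta^2$.*

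The only fact we need about phase retrieval concerns clean data. It is proved in Appendix A.

**Lemma 3.4** (Clean Landscape). *Let $r$ be given by (4) and let $n\ge Cd$. With probability at least $1-e^{-cn}$, the following hold for all unit $x$. The function $L$ is $\frac1{200}$-benign, and $L(z)\ge\operatorname{dist}(z,x)^2/66$. Moreover, $\|\nabla L\|^2\ge L/200$ wherever $L\le1/100$.*

*Proof of Theorem 3.1.* Set $\gamma=1/80000$. By Lemma 2.2, the covariates are $(\epsilon_0,\gamma)$-stable for a small enough constant $\epsilon_0$. With $s=\langle a,z\rangle$, we have
$$2\partial_vr=-\langle a,v\rangle\sin s,\qquad2\partial_v^2r=-\langle a,v\rangle^2\cos s+s\sin s.$$
So $r$ is tame, with $P=\frac12(vv^\top+zz^\top)$. Lemma 3.4 and Theorem 3.3 give $\operatorname{dist}(z,x)^2\le66\Delta^2$. ∎

## 4 The Gate

The next lemma shows that stationarity in $\zeta$ alone controls the outliers, whatever the other variables are.

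**Lemma 4.1** (Gate Lemma). *Let the clean covariates be $(\epsilon,\gamma)$-stable. Fix all variables in (1) except $\zeta$, and let $\zeta$ be an $(\epsilon,\epsilon)$-SOSP of the resulting function. Put $u_i=u(q_i)$. Then:*

*(a) $u_i=1$ for all but at most $\epsilon n$ indices $i\in G$.*

*(b) $\frac1n\sum_{i\in B}u_ia_ia_i^\top\preceq46\gamma I$.*

*Proof.* Let $c_i=f(\theta;a_i,y_i)/K$, so that $|c_i|\le\gamma/(2\kappa)$, and let $h_i=\psi-c_iu$. Since $K\ge1$, the point $\zeta$ is an $(\epsilon,\epsilon)$-SOSP of
$$\Phi(\zeta)=\frac FK=\lambda\|\zeta\|^2-\frac1n\sum_ih_i(q_i).$$
We have $q\psi'=m$ and $(q\psi')'=w$. The derivatives of $u$ vanish outside $[\frac12,1]$, and on that interval $m(q)=q$ and $w(q)=1$. Hence, for all $q\ge0$,
$$qh_i'(q)\le(1+\gamma)\,m(q),\qquad(qh_i')'(q)\ge(1-\gamma/2)\,w(q).\tag{5}$$

**First-order condition.** Differentiating in the direction of $\zeta$ gives
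$$\lambda\|\zeta\|^2-\frac1n\sum_iq_ih_i'(q_i)=\frac12\langle\nabla\Phi,\zeta\rangle\le\frac\epsilon2\|\zeta\|\le\epsilon+\gamma\|\zeta\|^2.$$
Use $m(q_i)\le q_i$ on $G$ and $m(q_i)\le2$ on $B$. Stability, applied to the real and imaginary parts of $\zeta$, gives
$$\frac1n\sum_im(q_i)\le(1+\gamma)\|\zeta\|^2+2\epsilon.$$
By (5), it follows that $\lambda\|\zeta\|^2\le(1+4\gamma)\|\zeta\|^2+5\epsilon$. Therefore
$$\|\zeta\|^2\le\frac{5\epsilon}{16\gamma}<\frac\epsilon{2\gamma}.$$
Let $S=\{i\in G:q_i>\frac12\}$. If $|S|>\epsilon n$, stability gives the contradiction
$$\frac{|S|}{2n}\le\frac1n\sum_{i\in S}q_i\le\frac{|S|}{\epsilon n}\,\gamma\|\zeta\|^2<\frac{|S|}{2n}.$$
So $|S|\le\epsilon n$, which proves (a).

**Second-order condition.** The Laplacian of $s\mapsto h(|s|^2)$ on $\mathbb C$ is $4(qh')'$, evaluated at $q=|s|^2$. Fix a real unit vector $v$. Adding the second derivatives of $\Phi$ along $v$ and $\mathrm iv$ gives
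$$4\lambda-\frac4n\sum_i(qh_i')'(q_i)\,\langle a_i,v\rangle^2\ge-2\epsilon.$$
By (5) and $(1-\gamma/2)^{-1}\le1+\gamma$,
$$\frac1n\sum_iw(q_i)\langle a_i,v\rangle^2\le(1+\gamma)(1+21\gamma)\le1+43\gamma.$$
We have $w(q_i)=1$ on $G\setminus S$, and this set omits at most $2\epsilon n$ indices. By stability, it contributes at least $1-3\gamma$ to the left side. All terms are nonnegative, so $B$ contributes at most $46\gamma$. Since $u\le w$, this proves (b). ∎

We record two consequences for any $H(a)=1+a^\top Pa$ as in Definition 2.3. By stability and by (b), respectively,
$$\frac1n\sum_ip_iH(a_i^\circ)\le2k\gamma,\qquad\frac1n\sum_{i\in B}u_iH(a_i)\le47\gamma,\tag{6}$$
where $p\in[0,1]^n$ has mean at most $k\epsilon$ and $k\ge1$.

*Proof of Theorem 3.2.* Write $f_i$ and $f_i^\circ$ for the losses of the observed and clean samples, and let $R=\frac1n\sum_if_i^\circ$. Let $p_i=1-u_i\mathbb 1_{i\in G}$. By Lemma 4.1(a), $p$ has mean at most $2\epsilon$. For a unit tangent vector $v$ at $\theta$ and $j\in\{1,2\}$,
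$$\partial_v^jF-\partial_v^jR=-\frac1n\sum_ip_i\,\partial_v^jf_i^\circ+\frac1n\sum_{i\in B}u_i\,\partial_v^jf_i.$$
For $j=1$, Cauchy–Schwarz and (6) bound the absolute value by
$$\sqrt{2\epsilon\cdot4\gamma}+\sqrt{\epsilon\cdot47\gamma}\le10\sqrt{\epsilon\gamma}.$$
For $j=2$, (6) bounds it by $4\gamma+47\gamma$. Under the additional hypothesis, the Cauchy–Schwarz bound also applies to $j=2$. Adding the tolerance $\epsilon\le\sqrt{\epsilon\gamma}\le\gamma$ completes the proof. ∎

## 5 Exact Recovery

*Proof of Theorem 3.3.* Note that $\epsilon\le\gamma\le1/400$. Write $r_i=r(\theta;a_i,y_i)$. For $\sigma>0$, let $b_i=\sigma/\sqrt{\sigma^2+r_i^2}$. Then
$$0<b_i\le1,\qquad|b_ir_i|\le\sigma,\qquad1-b_i\le\frac{r_i^2}{2\sigma^2}.$$
For a unit tangent vector $v$ at $\theta$, differentiation gives
$$\partial_\sigma F=\frac1n\sum_iu_i\big(4\epsilon-(1-b_i)\big),\qquad\sigma\partial_vF=\frac1n\sum_iu_ib_ir_i\,\partial_vr_i,$$
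$$\sigma\partial_v^2F=\frac1n\sum_iu_i\big(b_i^3(\partial_vr_i)^2+b_ir_i\,\partial_v^2r_i\big).$$
In particular, $\partial_\sigma F\ge0$ whenever $\sigma\ge\sigma_{\max}/\sqrt2$. So every local minimum with $\sigma>0$ is near-stationary, including one at an endpoint of the range of $\sigma$. It remains to treat near-stationary points, and local minima with $\sigma=0$. Lemma 4.1 applies in both cases. We begin with a near-stationary point.

**The scale.** The first condition in (3) gives
$$\frac1n\sum_iu_i(1-b_i)\le5\epsilon.\tag{7}$$
Lemma 4.1(a) gives $\frac1n\sum_iu_i\ge1-2\epsilon\ge\frac34$. So if $\partial_\sigma F\le\epsilon$, then
$$2\epsilon\le\frac1n\sum_iu_i(1-b_i)\le\epsilon+\frac L{\sigma^2},$$
where the two terms on the right account for $B$ and $G$. Otherwise $\sigma\le2\Delta$. In either case,
$$\epsilon\sigma^2\le L+\Delta^2.\tag{8}$$
Define $p_i=1-u_ib_i\mathbb 1_{i\in G}$ and $p_i'=1-u_ib_i^3\mathbb 1_{i\in G}$. By Lemma 4.1(a), (7) and $1-b^3\le3(1-b)$, their means are at most $7\epsilon$ and $17\epsilon$.

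**The gradient.** By Cauchy–Schwarz, (6) and (8),
$$\begin{aligned}|\sigma\partial_vF-\partial_vL|&\le\frac1n\sum_ip_i|r_i^\circ|\,|\partial_vr_i^\circ|+\frac\sigma n\sum_{i\in B}u_i|\partial_vr_i|\\&\le\sqrt{2L\cdot14\gamma}+\sigma\sqrt{47\epsilon\gamma}\ \le\ 13\sqrt{\gamma(L+\Delta^2)}.\end{aligned}\tag{9}$$
Also $\sigma|\partial_vF|\le\sigma\sqrt{\epsilon\gamma}\le\sqrt{\gamma(L+\Delta^2)}$. Hence
$$\|\nabla L\|^2\le196\gamma(L+\Delta^2)\le\frac\mu2(L+\Delta^2).$$

**The Hessian.** By tameness, $|r|\le1$ and (6),
$$|\sigma\partial_v^2F-\partial_v^2L|\le\frac1n\sum_i(p_i'+p_i)H(a_i^\circ)+\frac2n\sum_{i\in B}u_iH(a_i)\le142\gamma.$$
Also $\sigma\partial_v^2F\ge-\sigma_{\max}\epsilon^2\ge-\gamma$. So $\lambda_{\min}(\nabla^2L)\ge-143\gamma>-\mu$. Since $L$ is $\mu$-benign, we get $\mu L\le\|\nabla L\|^2\le\frac\mu2(L+\Delta^2)$, that is, $L\le\Delta^2$.

**Local minima with $\sigma=0$.** The right derivative in $\sigma$ is given by the formula above, with $b_i=\mathbb 1_{r_i=0}$. It is nonnegative, so (7) holds and $p$ has mean at most $7\epsilon$. Now $p_i=1$ whenever $r_i^\circ\ne0$. So (6) gives
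$$|\partial_vL|\le\sqrt{28\gamma L},\qquad\partial_v^2L\ge-\frac1n\sum_ip_iH(a_i^\circ)\ge-14\gamma.$$
Since $L$ is $\mu$-benign, $\mu L\le28\gamma L$. This forces $L=0$. ∎

**Corollary 5.1** (Local Search). *On the event of Theorem 3.1, for any $0<\Delta\le1/10$ and any starting vector, local search on $F$ finds $z$ with $\operatorname{dist}(z,x)=O(\Delta)$. It uses $\operatorname{poly}(n)+\widetilde O(nd\log(1/\Delta))$ arithmetic operations and scalar function evaluations.*

*Proof.* By stability, every sample with $\|a_i\|^2>2n$ is corrupted. Replace each such sample by $(0,0)$.

First restrict to $\sigma\ge1/10$ and start from $\zeta=0$, where $F\le2$. Everywhere $F\ge-O(\log n)$, and the second and third derivatives of $F$ are bounded by $\operatorname{poly}(n)$. At a point that is not near-stationary, Taylor's theorem shows that a gradient step, a negative-curvature step or a step in $\sigma$ lowers $F$ by $1/\operatorname{poly}(n)$. So after polynomially many steps we reach a near-stationary point. There $L\le1/100$, and the conclusions of Lemma 4.1 hold.

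Now freeze $\zeta$ and allow $\sigma\ge\Delta$. In each iteration, choose $\sigma$ satisfying (3) by bisection. This takes $O(1+\log\log(1/\Delta))$ evaluations, since $\partial_\sigma F$ is nondecreasing and $1$-Lipschitz in $\log\sigma$. Put $\hat g=\sigma\nabla_zF$, and move $z$ along the geodesic by $-\hat g/6$.

The proof of (9) used only (3) and the conclusions of Lemma 4.1. So $\|\hat g-\nabla L\|^2\le\frac\mu2(L+\Delta^2)$, with $\mu=1/200$. Tameness and stability give $\nabla^2L\preceq6I$. By the last claim of Lemma 3.4, the new value $L^+$ satisfies
$$L^+\le L-\tfrac1{12}\|\nabla L\|^2+\tfrac1{12}\|\hat g-\nabla L\|^2\le\Big(1-\frac\mu{24}\Big)L+\frac\mu{24}\Delta^2.$$
Thus $L$ stays at most $1/100$, and $L\le2\Delta^2$ after $O(\log(1/\Delta))$ iterations. ∎

## 6 Conclusions and Future Directions

On the real sphere, an $O(1/\sqrt d)$ fraction of outliers spoils the landscape of every invariant $C^1$ loss for phase retrieval. One complex neuron restores robustness to a constant fraction, and a scale parameter makes recovery exact. The same construction applies to every bounded tame loss.

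Three questions remain. Can a near-stationary point be found in nearly-linear time? Does the lower bound of Theorem B.1 persist when the loss has extra scalar variables, such as the norm of $z$? What is the largest corrupted fraction that a benign landscape with $O(d)$ parameters and $O(d)$ samples can tolerate?

## A Omitted Proofs in Sections 2 and 3

*Proof of Lemma 2.2.* Let $T=2\log(1/\epsilon)$. For a unit vector $v$ and any $p\in[0,1]^n$ with mean at most $\epsilon$,
$$\frac1n\sum_ip_i\langle a_i^\circ,v\rangle^2\le\epsilon T+\frac1n\sum_i\big(\langle a_i^\circ,v\rangle^2-T\big)_+.$$
The last summands have sub-exponential norm $O(1)$ and mean at most $\int_T^\infty2e^{-s/2}\,ds=4\epsilon$. Apply Bernstein's inequality with deviation $Ct$ to this average and to $\frac1n\sum_i\langle a_i^\circ,v\rangle^2$. A union bound over $v\in N$ gives both conditions of Definition 2.1. ∎

*Proof of Lemma 3.4.* Let $\chi(\xi)=\frac1n\sum_i\cos\langle a_i^\circ,\xi\rangle$, whose expectation is $\bar\chi(\xi)=e^{-\|\xi\|^2/2}$.

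**Uniform convergence.** Put $\delta=1/280$. We first show that, with probability at least $1-e^{-cn}$,
$$\|\nabla^2\chi(\xi)-\nabla^2\bar\chi(\xi)\|\le\delta\qquad\text{for all }\|\xi\|\le2.\tag{10}$$
We have $\nabla^2\chi(\xi)=-\frac1n\sum_i\cos\langle a_i^\circ,\xi\rangle\,a_i^\circ a_i^{\circ\top}$. By Lemma 2.2, the covariates are $(\eta,\delta/6)$-stable for a small constant $\eta$.

If $\|\xi-\xi'\|\le\eta$, the numbers $p_i=\frac12|\cos\langle a_i^\circ,\xi\rangle-\cos\langle a_i^\circ,\xi'\rangle|$ lie in $[0,1]$. They are at most $\frac12|\langle a_i^\circ,\xi-\xi'\rangle|$, so their mean is at most $\eta$. Hence $\|\nabla^2\chi(\xi)-\nabla^2\chi(\xi')\|\le\delta/3$. The same bound holds for $\bar\chi$ when $\eta$ is small, because its Hessian is $O(1)$-Lipschitz.

The ball of radius $2$ has an $\eta$-net of size at most $(1+4/\eta)^d$. Bernstein's inequality and a union bound over this net and $N$ give error at most $\delta/3$ at every net point. This proves (10).

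Both gradients vanish at $0$, so also $\|\nabla\chi-\nabla\bar\chi\|\le2\delta$ on the ball. These events do not involve $x$.

**Reduction to one variable.** The product formula for cosines gives
$$8L(z)=1+\tfrac12\chi(2z)+\tfrac12\chi(2x)-\chi(z+x)-\chi(z-x).$$
With $\bar\chi$ in place of $\chi$, the right side equals $\frac2e(\cosh1-\cosh\langle z,x\rangle)$.

Replacing $x$ by $-x$ if necessary, every unit vector has the form $z(t)=x\cos t+v\sin t$, with $v\perp x$ a unit vector and $t\in[0,\pi/2]$. Let
$$g(t)=4e\,L(z(t)),\qquad\bar g(t)=\cosh1-\cosh(\cos t).$$
The chain rule and (10) give $|g''-\bar g''|\le\frac e2(4\delta+3\delta+3\delta)\le\frac1{20}$. Both functions and their first derivatives vanish at $0$. So $|g'-\bar g'|\le t/20$ and $|g-\bar g|\le t^2/40$.

The function $\bar g$ satisfies
$$\frac{2t^2}{\pi^2}\le\frac{\sin^2t}2\le\bar g(t)\le\frac{\sinh1}2\,t^2\qquad\text{on }[0,\pi/2],$$
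$$\bar g'(t)=\sinh(\cos t)\sin t\ge t/\pi\qquad\text{on }[0,\pi/3],$$
$$\bar g''(t)\le\cosh(\cos t)\cos2t\le-\tfrac12\qquad\text{on }[\pi/3,\pi/2].$$
The last line uses $\sinh s\le s\cosh s$ for $s\ge0$. Hence $t^2/6\le g\le t^2$ on $[0,\pi/2]$, $g'\ge t/4$ on $[0,\pi/3]$, and $g''\le-0.45$ on $[\pi/3,\pi/2]$.

For $t\le\pi/3$, we get $\|\nabla L\|^2\ge(g'/4e)^2\ge L/(64e)\ge L/200$. For $t\ge\pi/3$, we get $\lambda_{\min}(\nabla^2L)\le-0.45/(4e)\le-1/200$. Finally, $L\ge t^2/(24e)\ge t^2/66$. Since $\operatorname{dist}(z,x)\le t$, this gives the lower bound on $L$. It also shows that $L\le1/100$ implies $t<\pi/3$. ∎

## B Counter-examples

Call a loss $\ell(z;a,y)$ on the real unit sphere *invariant* if it is $C^1$ in $z$ and $\ell(Qz;Qa,y)=\ell(z;a,y)$ for every orthogonal $Q$. Such a loss may depend arbitrarily on $y$, $\|a\|$, $d$, $n$ and $\epsilon$.

### B.1 Every Invariant Loss Fails

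**Theorem B.1.** *Let $n\ge Cd$. With probability at least $1-e^{-cn}$, the following holds for every invariant loss, every unit $x$ and every $\epsilon\in(0,1)$. For some $\epsilon$-corruption, the function $\frac1n\sum_i\ell(z;a_i,y_i)$ has a local minimum on $\mathbb S^{d-1}$ with $|\langle z,x\rangle|\le C/(\epsilon\sqrt d)$.*

The gradients of the clean samples point in scattered directions, so their average is smaller than the largest one by a factor of about $\sqrt d$. The adversary uses aligned copies of a steep sample to build two walls around a region far from $\pm x$.

*Proof.* Let $\hat a_i=a_i^\circ/\|a_i^\circ\|$. The vectors $\sqrt d\,\hat a_i$ are isotropic with sub-Gaussian norm $O(1)$ [20]. By Bernstein's inequality and a union bound over $N$, with the stated probability,
$$\frac1n\sum_i\hat a_i\hat a_i^\top\preceq\frac4dI.\tag{11}$$
Put $\alpha=600/(\epsilon\sqrt d)$. We may assume $\alpha\le1/10$, since otherwise the claim is trivial. Let $J=[\frac\pi2-\frac\alpha4,\frac\pi2+\frac\alpha4]$. By (11), every unit $z$ satisfies
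$$\#\{i:\angle(z,\hat a_i)\notin J\}\le\frac{4n}{d\sin^2(\alpha/4)}\le\frac{\epsilon n}2.\tag{12}$$

**Profiles.** By invariance, $\ell(z;a_i^\circ,y_i^\circ)=g_i(\angle(z,\hat a_i))$, where $g_i\in C^1[0,\pi]$ and $g_i'(0)=g_i'(\pi)=0$. Call the functions $g_i(t)$ and $g_i(\pi-t)$ *profiles*. By rotating a clean sample, the adversary can create a sample with loss $g(\angle(z,o))$, for any profile $g$ and any unit center $o$. In particular, it can create a sample whose loss is minimized at any prescribed point. Let
$$\Lambda=\max\Big\{\frac{g'(t)}{1+t}:\ g\text{ a profile},\ 0\le t\le\frac\pi2+\frac\alpha4\Big\}\ge0.$$

If $\Lambda=0$, every $g_i$ attains its minimum at every point of $J$. Pick $z\perp x$, and replace the samples counted in (12) by samples minimized at $z$. Then $z$ is a global minimum, and we are done. So assume that $\Lambda>0$, attained by a profile $g$ at some $t_*>0$.

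**Truncating the clean losses.** Let $[l_i,h_i]$ be the largest interval containing $\pi/2$ on which $|g_i'|\le3\Lambda$. The definition of $\Lambda$ gives $g_i'<3\Lambda$ on $[0,\frac\pi2+\frac\alpha4]$ and $g_i'>-3\Lambda$ on $[\frac\pi2-\frac\alpha4,\pi]$. So $J\subset(l_i,h_i)$. Moreover, $g_i'(l_i)=-3\Lambda$ if $l_i>0$, and $g_i'(h_i)=3\Lambda$ if $h_i<\pi$.

Let $\tilde g_i$ equal $g_i$ on $[l_i,h_i]$, extended continuously by constants. It is $3\Lambda$-Lipschitz, and at each $t\in[0,\pi]$,
$$\text{either }\tilde g_i=g_i\text{ near }t,\quad\text{or}\quad t\notin J\text{ and }t\text{ is a local maximum of }\tilde g_i.\tag{13}$$

Along a unit tangent vector $v$, the angle $\angle(z,\hat a_i)$ changes at rate at most $\sqrt2|\langle\hat a_i,v\rangle|$ if $\langle\hat a_i,z\rangle^2\le\frac12$. Otherwise it changes at rate at most $1\le2\langle\hat a_i,z\rangle^2$. By (11), a sum $\frac1n\sum_i\tilde g_i(\angle(z,\hat a_i))$ over any set of indices therefore changes at rate at most
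$$3\Lambda\Big(\frac{2\sqrt2}{\sqrt d}+\frac8d\Big)\le\frac{33\Lambda}{\sqrt d}.\tag{14}$$

**The trap.** Fix a unit vector $x'\perp x$. Let $\varphi=t_*-\alpha$ if $t_*\ge3\alpha$, and let $\varphi=0$ otherwise. Define
$$o_\pm=x'\cos\varphi\pm x\sin\varphi,\qquad t_\pm(z)=\angle(z,o_\pm),\qquad\mathcal W=\{z:t_+\le t_*,\ t_-\le t_*\}.$$
The compact set $\mathcal W$ contains $x'$. Since $\varphi<\pi/2$, every $z\in\mathcal W$ satisfies
$$\cos t_*\le\langle z,x'\rangle\cos\varphi-|\langle z,x\rangle|\sin\varphi\le\cos\big(\varphi+\arcsin|\langle z,x\rangle|\big).$$
Thus $|\langle z,x\rangle|\le t_*-\varphi\le3\alpha$ on $\mathcal W$.

We claim that at every $z\in\mathcal W$ with $\max(t_+,t_-)=t_*$, there is a unit direction $v$ that enters $\mathcal W$ and decreases $g(t_+)+g(t_-)$ at rate at least $\Lambda\alpha/2$.

By symmetry, assume $t_+=t_*$. Write $\nu_\pm=\nabla t_\pm$. If $\varphi=0$, take $v=-\nu_+$, which gives rate at least $2\Lambda$.

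If $\varphi>0$, the triangle inequality gives $t_-\ge2\varphi-t_*=t_*-2\alpha>0$. So both $\nu_\pm$ are well-defined unit vectors. Let $\Gamma$ be the angle between them. The spherical law of cosines, $\cos2\varphi=\cos t_+\cos t_-+\sin t_+\sin t_-\cos\Gamma$, implies
$$1-\cos\Gamma\ge\cos(t_+-t_-)-\cos2\varphi,\qquad1+\cos\Gamma\ge\cos2\varphi-\cos(t_++t_-).$$
We also use the fact that $\cos A-\cos(A+\alpha)\ge1-\cos\alpha$ for $A\in[0,\pi-\alpha]$.

Since $t_+-t_-\le2\alpha$ and $4\alpha\le2\varphi\le\pi$, the first inequality gives $\Gamma\ge\alpha$. If $t_-\ge t_*-\alpha$, then $2\varphi+\alpha\le t_++t_-\le\pi+\alpha/2$, while $2\varphi+\alpha\le\pi-\alpha/2$. In that case $\cos(t_++t_-)\le\cos(2\varphi+\alpha)$, and the second inequality gives $\Gamma\le\pi-\alpha$. There are now three cases.

- If $\Gamma>\pi-\alpha$, then $t_-<t_*-\alpha$. Take $v=-\nu_+$. The derivative is $-g'(t_*)+g'(t_-)|\cos\Gamma|\le-\Lambda(1+t_*)+\Lambda(1+t_-)\le-\Lambda\alpha$.
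- If $\Gamma\le\pi-\alpha$ and $t_-<t_*$, take $v\perp\nu_-$ with $\langle v,\nu_+\rangle=-\sin\Gamma$. The derivative is at most $-\Lambda\sin\alpha$.
- If $t_-=t_*$, take $v$ along $-(\nu_++\nu_-)$. Both angles decrease at rate $\cos(\Gamma/2)\ge\sin(\alpha/2)$. The derivative is at most $-2\Lambda\sin(\alpha/2)$.

This proves the claim.

**The corruption.** Let $k=\lfloor\epsilon n/4\rfloor$, which is at least $\epsilon n/8$. Replace the first $2k$ samples by $k$ samples with loss $g(t_+)$ and $k$ samples with loss $g(t_-)$. Let $z_*$ minimize
$$\tilde F(z)=\frac kn\big(g(t_+)+g(t_-)\big)+\frac1n\sum_{i>2k}\tilde g_i(\angle(z,\hat a_i))$$
over $\mathcal W$. Since $\epsilon\alpha/16>33/\sqrt d$, the claim and (14) show that $t_\pm(z_*)<t_*$. So $z_*$ is a local minimum of $\tilde F$ on the sphere.

Finally, consider the indices $i>2k$ for which the first alternative of (13) fails at $t=\angle(z_*,\hat a_i)$. By (12), there are at most $\epsilon n/2$ of them. Their terms have local maxima at $z_*$, so deleting these terms leaves $z_*$ a local minimum. Replace these samples by samples minimized at $z_*$. All other truncated losses agree with the true losses near $z_*$. Hence $z_*$ is a local minimum of the corrupted empirical risk. At most $\epsilon n$ samples were changed, and $|\langle z_*,x\rangle|\le3\alpha$. ∎

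### B.2 Tightness, and the Complex Sphere

Let $\tau$ be a small absolute constant, and let $T_i=\mathbb 1\{y_i\ge1,\ \tau\|a_i\|^2\le d\}$. On $\mathbb C$, put $\Psi(s)=\psi(|s|^2)$. On $\mathbb R$, define $\Psi$ by $\Psi''(s)=2w(s^2)$ and $\Psi(0)=\Psi'(0)=0$.

**Theorem B.2.** *Fix a unit $x$ and let $n\ge Cd$. With probability at least $1-e^{-cn}$, for every $\epsilon$-corruption, every local minimum of*
$$-\frac1n\sum_iT_i\,\Psi\big(\sqrt\tau\,\langle a_i,z\rangle\big)$$
*has $|\langle x,z\rangle|^2\ge1/3$. This holds on the unit sphere of $\mathbb R^d$ if $\epsilon\le c/\sqrt d$, and on the unit sphere of $\mathbb C^d$ if $\epsilon\le c$.*

*Proof.* The matrix $Y=\frac1n\sum_i\mathbb 1\{y_i^\circ\ge1\}\,a_i^\circ a_i^{\circ\top}$ has expectation $\Pr[\xi^2\ge1]\,I+\beta xx^\top$, where $\xi\sim\mathcal N(0,1)$ and $\beta=\mathbb E(\xi^2-1)_+>0$. Put $\gamma=\beta/42$. With the stated probability, $\|Y-\mathbb EY\|\le\gamma$ and the clean covariates are $(\tau,\gamma)$-stable.

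Let $z$ be a local minimum, and write $\rho=|\langle x,z\rangle|$ and $s_i=\sqrt\tau\langle a_i,z\rangle$. Choose a unit vector $v$, over the same field as $z$, with $v^*z=0$ and $|\langle x,v\rangle|^2=1-\rho^2$. Take the second derivative along $z\cos t+v\sin t$. In the complex case, average it with the one for $\mathrm iv$. In both cases we obtain
$$\frac1n\sum_iT_i\,w(|s_i|^2)\,|\langle a_i,v\rangle|^2\le\frac1{\tau n}\sum_iT_iR_i.$$
Over $\mathbb C$, we have $R_i=m(|s_i|^2)$. Over $\mathbb R$, we have $R_i=\frac12s_i\Psi'(s_i)\le\min(s_i^2,\sqrt2|s_i|)$. So whenever $T_i=1$, we have $R_i\le\min(|s_i|^2,R_{\max})$, where $R_{\max}=2$ over $\mathbb C$ and $R_{\max}=\sqrt{2d}$ over $\mathbb R$. The right side is therefore at most $z^*Yz+\epsilon R_{\max}/\tau$.

By Markov's inequality, at most $2\tau n$ clean samples have $\tau\|a_i^\circ\|^2>d$, and at most $2\tau n$ have $\tau|\langle a_i^\circ,z\rangle|^2>1$. We may assume $\epsilon\le\tau$. By stability, the left side is then at least $v^*Yv-5\gamma$. Combining the two bounds gives
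$$\beta(1-2\rho^2)\le7\gamma+\epsilon R_{\max}/\tau\le\beta/3$$
when $c$ is small enough. Hence $\rho^2\ge1/3$. ∎
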